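\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}

\title{Sharp growth conditions for exact tracking in prescribed finite time with the Berger--Ilchmann--Ryan funnel controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact output tracking in prescribed finite time is studied for unknown nonlinear systems of order $r\ge2$ with the high-gain property and stable internal dynamics. Lanza's solution of this problem differentiates its own gains repeatedly. The simpler funnel controller of Berger, Ilchmann and Ryan comes with a growth condition that keeps the funnel from closing. We determine how far this condition can be relaxed. Consider all funnel functions which blow up at the final time and satisfy $|\dot\vp|\le C(1+\vp)^{1+\theta}$. With the usual gain $1/(1-x)$, the simple controller achieves exact tracking with bounded input for all of them if, and only if, $\theta\le3^{1-r}$. Some convex gain does so if, and only if, $\theta<2^{1-r}$. A logarithmic gain does so for no $\theta>0$. For the usual gain, the counterexample is a pole of any order below $3^{r-1}$, evaluated with an explicit analytic clock whose rate error is arbitrarily small.
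\end{abstract}

\section{Introduction}
In a docking maneuver, the tracking error and its derivatives have to vanish at a time $T$ fixed in advance, and the input has to stay bounded. Funnel control suggests an obvious way to achieve this without a model: confine the error to a funnel of radius $1/\vp(t)$, and let the radius shrink to zero at $T$. We ask for which funnels this works.

Funnel control was introduced in~\cite{IRS02} and is surveyed in~\cite{Survey}. In~\cite{BIR21} Berger, Ilchmann and Ryan give a memoryless controller for a large class of systems of arbitrary order $r$. It consists of $r$ nested evaluations of one gain function, and it is proved to work under the growth condition
\begin{equation}\label{eq:BIRgrowth}
|\dot\vp(t)|\le C\,(1+\vp(t)).
\end{equation}
This admits asymptotic tracking, but it excludes a pole of $\vp$. For scalar systems of order one, asymptotic tracking is also treated in~\cite{LT19,Tre19}, and in~\cite{Tre19} the error may reach zero in finite time. In~\cite{Lan22}, the starting point of the present article, Lanza achieves exact tracking at time $T$ for the whole system class of~\cite{BIR21}, with $\vp(t)=1/(c(T-t))$. He observes that the proof in~\cite{BIR21} depends on~\eqref{eq:BIRgrowth}, and he designs a new feedback law. It involves derivatives of the nested gains up to order $r-2$ and is, as he points out, harder to implement. This leaves open whether the controller of~\cite{BIR21} itself can be run with a pole.

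Outside funnel control, gains with a pole at $T$ are used in~\cite{SWHK17,CU19}, among many others, and some of their limitations are known. In~\cite{ASHG23} a class of such algorithms is shown to be fragile under measurement noise. In~\cite{ACVC26} exact convergence is shown to require that any linear growth bound of the closed loop be non-integrable, so that a power law bound has a pole of order at least one. These results do not decide whether the input of a given funnel controller stays bounded.

Our main contribution is the answer to the above question, with matching upper and lower bounds. For the usual gain, the exponent $1$ of the factor $1+\vp$ in~\eqref{eq:BIRgrowth} can be raised to
\[
1+3^{1-r},
\]
and no further. Hence the unmodified controller of~\cite{BIR21} achieves exact tracking with $\vp(t)=(T-t)^{-\beta}$ whenever $\beta\ge3^{r-1}$. For every smaller $\beta$, an arbitrarily small error in the rate of the controller's clock makes $y^{(r)}$ unbounded. This happens for every system of the class and every solution whose error is not asymptotically negligible compared with the funnel radius. Tuning the gain does not remove the exponential dependence on $r$: under clock errors, every convex gain needs $\beta>2^{r-1}$, and this bound is sharp as well. What does remove it is a separate weight for each derivative of the error. For power gains we find the exact trade-off between the pole orders of such weights, provided that consecutive orders drop by at most one and the first drop is less than one. If all drops equal one, we obtain the conclusions of~\cite{Lan22} without differentiating any gain.

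The lower bounds concern this family of controllers, not arbitrary feedback. They rest on a cascade in which clock errors on $r-1$ separate time scales excite the nested gains one after the other. The results are stated in Section~\ref{Sec:Main} and proved in the appendix.

\smallskip
\noindent{\small\textbf{Nomenclature.} $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. $\cC^k$, $\cL^\infty$ and $\cW^{k,\infty}$ are the usual spaces of continuously differentiable, essentially bounded and Sobolev functions. Relations involving derivatives of absolutely continuous functions hold almost everywhere. Throughout, $T>0$ and $r\ge2$ are fixed, and $s:=T-t$ is the remaining time.}

\section{Control objective, system class, feedback law}
The systems under consideration are of the form
\begin{equation}\label{eq:sys}
y^{(r)}(t)=f\big(d(t),\oT(y,\dot y,\ldots,y^{(r-1)})(t),u(t)\big),\qquad
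y|_{[-\sigma,0]}=y^0\in\cC^{r-1}([-\sigma,0];\R^m),
\end{equation}
where $d$, $f$ and $\oT$ are unknown. For $\sigma=0$ the initial data are $y(0),\ldots,y^{(r-1)}(0)$.

\subsection{Control objective}
Let $y_{\rm ref}\in\cW^{r,\infty}([0,T);\R^m)$ and $e:=y-y_{\rm ref}$, and let $\vp_1$ be a funnel function. As in~\cite{Lan22}, we require that the solution exists on $[-\sigma,T)$ and that
\begin{subequations}\label{eq:obj}
\begin{align}
&\vp_1(t)\|e(t)\|<1\quad\text{for all }t\in[0,T),\label{eq:obj-a}\\
&u\in\cL^\infty([0,T);\R^m),\qquad y\in\cW^{r,\infty}([0,T);\R^m),\label{eq:obj-b}\\
&\lim_{t\to T}e^{(k)}(t)=0\quad\text{for }k=0,\ldots,r-1.\label{eq:obj-c}
\end{align}
\end{subequations}

\subsection{System class}
We use the class of~\cite{BIR21,Lan22}.
\begin{Definition}
System~\eqref{eq:sys} belongs to $\cN^{m,r}$ if $d\in\cL^\infty([0,\infty);\R^p)$ and the following hold.
\begin{enumerate}[label=(\alph*)]
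\item The function $f\in\cC(\R^p\times\R^q\times\R^m;\R^m)$ has the \emph{high-gain property}. That is, for some $\rho\in(0,1)$ and every compact $K\subset\R^p\times\R^q$, the continuous function
\[
\chi(x):=\min\{\langle v,f(z_1,z_2,-xv)\rangle : (z_1,z_2)\in K,\ \rho\le\|v\|\le1\},\qquad x\in\R,
\]
is unbounded above.
\item The operator $\oT:\cC([-\sigma,\infty);\R^{rm})\to\cL^\infty_{\rm loc}([0,\infty);\R^q)$ is causal and maps sets that are bounded in the supremum norm to bounded subsets of $\cL^\infty$. It is also locally Lipschitz: for each $t\ge0$ and each continuous history on $[-\sigma,t]$ there is $\Delta>0$ such that $\oT$ is Lipschitz, in the supremum norms over $[t,t+\Delta]$, on those continuations which stay sufficiently close to the endpoint of the history during $[t,t+\Delta]$.
\end{enumerate}
\end{Definition}
For counterexamples we need only the scalar integrator chain
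\begin{equation}\label{eq:chain}
y^{(r)}(t)=u(t)+d(t),\qquad y_{\rm ref}=0,
\end{equation}
which belongs to $\cN^{1,r}$ for every bounded $d$.

\subsection{Feedback law}
It is convenient to describe funnel functions through the controller's reading of the remaining time.
\begin{Definition}
A \emph{clock} is a Lipschitz function $\tau:[0,T)\to(0,\infty)$ with $\lim_{t\to T}\tau(t)=0$. It is \emph{$\ve$-accurate} if $|\dot\tau+1|\le\ve$. The \emph{exact clock} is $\tau(t)=T-t$.
\end{Definition}
Choose a surjection $N\in\cC([0,\infty);\R)$ and a \emph{gain}, that is, a bijection $\alpha\in\cC^1([0,1);[a,\infty))$ with $a>0$. Put $\gamma(w):=\alpha(\|w\|^2)w$ for $\|w\|<1$. For $c_k,\beta_k>0$ define the weights
\[
\vp_k(t):=c_k\,\tau(t)^{-\beta_k},\qquad k=1,\ldots,r.
\]
The feedback law is
\begin{equation}\label{eq:law}
e_1=\vp_1e,\qquad e_{k+1}=\vp_{k+1}e^{(k)}+\gamma(e_k)\quad(1\le k<r),\qquad
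u=(N\circ\alpha)(\|e_r\|^2)\,e_r .
\end{equation}
For a \emph{common weight} $\vp_1=\dots=\vp_r=\vp$ this is the controller~\cite[Eq.~(9)]{BIR21}, with all derivatives of the reference up to order $r-1$ available. We always assume that
\begin{equation}\label{eq:init}
\|e_k(0)\|<1,\qquad k=1,\ldots,r.
\end{equation}
For given initial data this holds if the $c_k$ are small enough. Solutions are understood in the sense of Carath\'eodory and satisfy $\|e_k(t)\|<1$ for all $k$. They need not be unique.

\begin{Definition}
The controller~\eqref{eq:law} \emph{succeeds} with a given clock if~\eqref{eq:obj} holds for every $m$, every system in $\cN^{m,r}$, every reference, all initial data with~\eqref{eq:init}, and every maximal solution.
\end{Definition}

We pay particular attention to the \emph{power gains}
\begin{equation}\label{eq:power}
\alpha(x)=a(1-x)^{-b},\quad a,b>0,\qquad\text{for which we set }\kappa:=2+1/b.
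\end{equation}
The usual choice in~\cite{BIR21,Lan22} is $b=1$, so that $\kappa=3$. With the \emph{deficits} $\delta_k:=1-(\beta_k-\beta_{k+1})$, $1\le k<r$, we define the exponents
\begin{equation}\label{eq:exp}
\eta_1:=1,\qquad g_k:=\eta_k-1+\delta_k,\qquad\eta_{k+1}:=\eta_k+(\kappa-1)g_k .
\end{equation}
Solving the recursion gives
\begin{equation}\label{eq:etar}
\eta_r=1+(\kappa-1)\sum_{k=1}^{r-1}\kappa^{r-1-k}\delta_k .
\end{equation}
For a common weight we have $\delta_k=1$ and $\eta_k=g_k=\kappa^{k-1}$.

\section{Main results}\label{Sec:Main}
The first result says that a single linear inequality between the pole orders guarantees exact tracking.

\begin{Theorem}\label{Thm:upper}
Let $\alpha$ be a power gain, let $\delta_1,\ldots,\delta_{r-1}\ge0$, and let $\tau$ be any clock. For every system in $\cN^{m,r}$, the closed loop~\eqref{eq:sys},~\eqref{eq:law} with~\eqref{eq:init} has a solution. Every maximal solution exists on $[-\sigma,T)$ and satisfies, for some $C>0$,
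\begin{equation}\label{eq:rate}
\|e^{(k)}(t)\|\le C\,\tau(t)^{\beta_k-\eta_k},\qquad t\in[0,T),\quad k=1,\ldots,r-1.
\end{equation}
If $\beta_r\ge\eta_r$, then the controller succeeds.
\end{Theorem}

The second result says that none of these exponents can be improved. One explicit clock shows this for all systems at once.

\begin{Theorem}\label{Thm:lower}
Let $\alpha$ be a power gain, $\delta_1>0$, $\delta_2,\ldots,\delta_{r-1}\ge0$ and $\ve\in(0,\frac12]$. Set
\begin{equation}\label{eq:clock}
\tau(t):=s+\ve_0\sum_{k=1}^{r-1}s^{\nu_k}\sin\big(s^{1-\nu_k}\big),\qquad\nu_k:=\eta_{k+1}-\frac{g_k}{2},
\end{equation}
where $\ve_0:=\ve/\sum_{k}\nu_k(1+T^{\nu_k-1})$. Then $\tau$ is an $\ve$-accurate clock, it is real analytic on $[0,T)$, and the following hold.
\begin{enumerate}[label=\roman*)]
\item Take any system in $\cN^{m,r}$, any reference and any maximal solution for which $\vp_1e$ does not tend to zero as $t\to T$. Then there is $c_*>0$ such that, for each $k=1,\ldots,r$, the inequality
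\[
\|e^{(k)}(t)\|\ge c_*\,\tau(t)^{\beta_k-\eta_k}
\]
holds on a set of positive measure in every interval $(t_0,T)$.
\item If $\beta_r<\eta_r$, then $y^{(r)}$ is not essentially bounded for any such solution. Moreover, for suitable initial data and bounded $d$, the closed loop~\eqref{eq:chain},~\eqref{eq:law} has a solution with unbounded input.
\end{enumerate}
\end{Theorem}

Some condition on the solution is needed in i), because $e=0$ may be a solution. The stated one is mild. By Lemma~\ref{Lem:stay}, it holds once the error fills a given fraction of the funnel at one sufficiently late instant.

The third result bounds what can be gained from another choice of $\alpha$. It needs no upper bound on $\alpha$ or $\alpha'$.

\begin{Theorem}\label{Thm:gains}
Let $\kappa\ge2$, and let $\alpha$ be any gain with
\begin{equation}\label{eq:steep}
\lim_{x\to1}\alpha'(x)/\alpha(x)^{\kappa-1}=\infty.
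\end{equation}
Consider~\eqref{eq:law} with a common weight $\vp=c\,\tau^{-\beta}$, where $\beta\le\kappa^{r-1}$. Then for every $\ve\in(0,\frac12]$ there are an $\ve$-accurate clock, initial data and a bounded $d$ such that~\eqref{eq:chain},~\eqref{eq:law} has a solution with unbounded input.
\end{Theorem}

We now translate these results into growth conditions. For $\theta>0$ let $\Phi_\theta$ be the set of locally absolutely continuous $\vp:[0,T)\to(0,\infty)$ such that
\[
\lim_{t\to T}\vp(t)=\infty\qquad\text{and}\qquad|\dot\vp|\le C(1+\vp)^{1+\theta}\ \text{ for some }C>0.
\]
We say that a gain \emph{admits} $\theta$ if~\eqref{eq:law} succeeds with every common weight $\vp\in\Phi_\theta$.

\begin{Corollary}\label{Cor:growth}
Let $r\ge2$ and $\theta>0$. For every choice of $N$ the following hold.
\begin{enumerate}[label=\roman*)]
\item The power gain~\eqref{eq:power} admits $\theta$ if, and only if, $\theta\le(2+1/b)^{1-r}$. For $\alpha(x)=1/(1-x)$ this reads $\theta\le3^{1-r}$.
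\item There is a convex gain which admits $\theta$ if, and only if, $\theta<2^{1-r}$.
\item The gain $\alpha(x)=1-\ln(1-x)$ does not admit $\theta$.
\end{enumerate}
\end{Corollary}

\begin{Remark}
We compare the results with~\cite{BIR21} and~\cite{Lan22}.
\begin{enumerate}[label=\roman*)]
\item The theorem in~\cite{BIR21} allows every gain with $a=1$. By Corollary~\ref{Cor:growth}~iii), the exponent in~\eqref{eq:BIRgrowth} cannot be raised in that generality. It can be raised for each power gain.
\item The base $3$ has a simple informal explanation. If the usual gain has size $G$, then its slope is of order $G^2$. A sudden change in the clock rate moves its argument at a speed of order $G$. The next gain must therefore supply $G^3$. The difficulty in the lower bound is to have all gains this large at the same instant. The $k$-th term of~\eqref{eq:clock} oscillates so fast that the first $k$ gains are almost constant during one period, but so slowly that the next gain has to respond.
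\item The choice $\beta_k=r+1-k$ gives $\delta_k=0$ and $\beta_r=\eta_r=1$. So~\eqref{eq:law} then succeeds with every power gain and every clock. With the exact clock and $c_k=T^{r-k}/c$ we obtain
\[
\|e(t)\|<c\,T^{1-r}(T-t)^r\le c\,(T-t),
\]
which is the funnel of~\cite{Lan22}. Thus the conclusions of the main theorem there hold, under the initial conditions~\eqref{eq:init} for the present variables $e_k$, without derivatives of gains and without the coupling $\alpha(0)=c(r+1)$. Graded powers of $T-t$ are a standard scaling in prescribed-time control, cf.~\cite{SWHK17,CU19}. Formula~\eqref{eq:etar} gives the exact price of falling short of this grading.
\end{enumerate}
\end{Remark}

\section{Examples}
The lower bounds above use inexact clocks. We now examine the exact clock and then specialize the results to docking.

\subsection{Pure poles}
\begin{Proposition}\label{Prop:exact}
Consider~\eqref{eq:law} with the common weight $\vp(t)=c\,(T-t)^{-\beta}$.
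\begin{enumerate}[label=\roman*)]
\item If $\beta<r$, then the controller does not succeed, whatever the gain.
\item If $r=2$ and $\alpha(x)=a/(1-x)$, then it succeeds if, and only if, $\beta\ge2$.
\end{enumerate}
\end{Proposition}
By i), the funnel function of~\cite{Lan22}, which has $\beta=1$, cannot simply be inserted into the controller of~\cite{BIR21}.

\subsection{Docking}
The Clohessy--Wiltshire model used in~\cite{Lan22} belongs to $\cN^{3,2}$. For such systems the controller of~\cite{BIR21} with the usual gain is
\[
u=N\Big(\frac1{1-\|w\|^2}\Big)w,\qquad w=\vp\dot e+\frac{\vp e}{1-\vp^2\|e\|^2},\qquad\vp=c\,\tau^{-\beta}.
\]
There are three regimes. For $\beta<2$ the controller does not succeed even with the exact clock. For $\beta\ge3$ it succeeds with every clock. For $2\le\beta<3$ it succeeds with the exact clock, but not with
\[
\tau(t)=s+\ve_0\,s^{5/2}\sin(s^{-3/2}),
\]
however small $\ve_0>0$ is. In this case the acceleration is unbounded unless $\vp e\to0$, although the ratio of the perturbed to the exact funnel radius tends to one.

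\section{Conclusion}
The funnel controller of Berger, Ilchmann and Ryan achieves exact tracking in prescribed finite time if it is used with a power gain and a pole of sufficiently high order. For the usual gain, the least order which survives arbitrarily small errors in the clock rate is $3^{r-1}$. Over all convex gains the infimum is $2^{r-1}$, and it is not attained. With graded weights, order $r$ suffices. For the usual gain, a common weight and the exact clock, we have determined the threshold only for $r=2$. For $r\ge3$ we have shown that order $r$ is necessary and that order $3^{r-1}$ is sufficient, and the gap remains open.

\appendix
\section{Appendix: Proofs}
Along a solution write $\gamma_0:=0$, $\gamma_k:=\gamma(e_k)$, $\lambda:=-\dot\tau/\tau$ and
\[
\mu_k:=\frac{\vp_k}{\vp_{k+1}}=\frac{c_k}{c_{k+1}}\tau^{\delta_k-1},\qquad 1\le k<r.
\]
The letter $C$ denotes constants which may depend on the solution, but not on $t$. We have $|\lambda|\le C/\tau$ and $\dot\vp_k=\beta_k\lambda\vp_k$. Hence~\eqref{eq:law} gives
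\begin{align}
\dot e_k&=\vp_ke^{(k)}+h_k,\qquad h_k:=\beta_k\lambda(e_k-\gamma_{k-1})+\dot\gamma_{k-1},&&1\le k\le r,\label{eq:dyn}\\
\vp_ke^{(k)}&=\mu_k(e_{k+1}-\gamma_k),&&1\le k<r.\label{eq:dyn2}
\end{align}
In particular, for $k<r$ and wherever $e_k\ne0$,
\begin{equation}\label{eq:norm}
\ddt\|e_k\|\le\mu_k(1-\|\gamma_k\|)+\|h_k\|.
\end{equation}

We begin with three lemmas. The first is essentially the feasibility argument of~\cite{BIR21,Lan22}, which we repeat for unequal weights.

\begin{Lemma}\label{Lem:exist}
For any gain and any clock, a solution exists, every solution has a maximal extension, and every maximal solution is defined on $[-\sigma,T)$. If $e,\ldots,e^{(r-1)}$ and $h_r/\vp_r$ are essentially bounded, then~\eqref{eq:obj-b} holds.
\end{Lemma}
\begin{proof}
The closed loop is a functional differential equation for $(y,\ldots,y^{(r-1)})$ on the relatively open set $\mathcal D\subset[0,T)\times\R^{rm}$ on which $\|e_k\|<1$ for all $k$. Its right-hand side is measurable in $t$, continuous in the other variables and locally essentially bounded. By~\cite[Thm.~B.1]{IR09} a solution exists, every solution extends to a maximal one on some $[-\sigma,\omega)$, $\omega\le T$, and the closure of its graph over $[0,\omega)$ is not a compact subset of $\mathcal D$.

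Suppose that $e,\ldots,e^{(r-1)}$ and $h_r/\vp_r$ are bounded on $[0,\omega)$. Then the first two arguments of $f$ stay in a compact set $K$. Taking $v=-e_r$ in the definition of $\chi$, we obtain from~\eqref{eq:dyn} that
\[
\ddt\tfrac12\|e_r\|^2\le\vp_r\big(C-\chi(N(\alpha(\|e_r\|^2)))\big)\qquad\text{whenever }\|e_r\|\ge\rho.
\]
The continuous surjection $N$ maps every half-line onto $\R$. So there is a nondegenerate compact interval in $(\max\{\rho,\|e_r(0)\|\},1)$ such that the right-hand side is negative whenever $\|e_r\|$ lies in it. The function $\|e_r\|$ cannot cross this interval upwards. Hence $\sup\|e_r\|<1$, and $u$ and $y^{(r)}$ are bounded on $[0,\omega)$.

It remains to exclude $\omega<T$. In that case $\lambda$, $\vp_k$ and $1/\vp_k$ are bounded on $[0,\omega)$, and so is $h_1$. If $k<r$ and $h_k$ is bounded, then the right-hand side of~\eqref{eq:norm} is negative for $\|e_k\|$ near one. Thus $\sup\|e_k\|<1$, and $\gamma_k$, $e^{(k)}$, $\dot e_k$, $\dot\gamma_k$ and $h_{k+1}$ are bounded. By induction and the preceding paragraph, $\sup\|e_k\|<1$ for all $k\le r$. The graph then lies in a compact subset of $\mathcal D$, a contradiction.
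\end{proof}

For a power gain we have $2\alpha'=A\alpha^{\kappa-1}$ with $A:=2ba^{-1/b}$. Therefore the Jacobian of $\gamma$ satisfies
\begin{equation}\label{eq:jac}
\gamma'(w)=\alpha(\|w\|^2)I+A\,\alpha(\|w\|^2)^{\kappa-1}ww^\top,\qquad
\|\gamma'(w)\|\le C(1+\|\gamma(w)\|)^{\kappa-1},
\end{equation}
where we used $\alpha(\|w\|^2)\le C(1+\|\gamma(w)\|)$.

\begin{Lemma}\label{Lem:apriori}
Let $\alpha$ be a power gain and $\delta_1,\ldots,\delta_{r-1}\ge0$. For any clock, every maximal solution satisfies $\|h_k\|\le C\tau^{-\eta_k}$ for $1\le k\le r$, and
\[
\|\gamma_k\|\le C\tau^{-g_k},\qquad\|\dot e_k\|\le C\tau^{-\eta_k},\qquad\|\dot\gamma_k\|\le C\tau^{-\eta_{k+1}}\qquad\text{for }1\le k<r.
\]
\end{Lemma}
\begin{proof}
Note that $\eta_k\ge1$, $g_k\ge0$, $\mu_k=(c_k/c_{k+1})\tau^{g_k-\eta_k}$, and that $\tau$ is bounded. The bound on $h_1=\beta_1\lambda e_1$ is clear. Assume the bound on $h_k$ for some $k<r$. We have $\|\gamma_k\|=\Gamma(\|e_k\|)$ with $\Gamma(x):=x\alpha(x^2)$, and $\Gamma'/\Gamma\ge1$ on $(0,1)$. If $M$ is large and $\tau^{g_k}\|\gamma_k\|\ge M$, then $\|\gamma_k\|\ge2$ and the right-hand side of~\eqref{eq:norm} is negative. At such times,
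\[
\ddt\ln\big(\tau^{g_k}\|\gamma_k\|\big)\le-\Big(\frac{c_kM}{2c_{k+1}}-C\Big)\tau^{-\eta_k}+\frac C\tau ,
\]
with $C$ independent of $M$. This is negative for large $M$, so $\tau^{g_k}\|\gamma_k\|$ is bounded. The bound on $\dot e_k$ now follows from~\eqref{eq:dyn} and~\eqref{eq:dyn2}, and the bound on $\dot\gamma_k=\gamma'(e_k)\dot e_k$ from~\eqref{eq:jac} and~\eqref{eq:exp}. Since $1+g_k\le\eta_{k+1}$, we obtain the bound on $h_{k+1}$.
\end{proof}

\begin{Lemma}\label{Lem:stay}
Let $\alpha$ be any gain, let $\delta_1>0$, and let the clock be $\frac12$-accurate.
\begin{enumerate}[label=(\alph*)]
\item For each $\xi\in(0,1)$ there is $t_\xi\in(0,T)$, independent of the system and of the clock, with the following property. If $\|e_1(t_1)\|\ge\xi$ for some $t_1\ge t_\xi$, then $\|e_1\|\ge\xi$ on $[t_1,T)$.
\item For small $\xi>0$ there are initial data and a bounded $d$, vanishing after $t_\xi$, such that~\eqref{eq:chain},~\eqref{eq:law} has a solution with $e_1(t_\xi)=\xi$.
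\item If $e_1$ does not tend to zero, then $\limsup_{t\to T}s\,\vp_1(t)\|\dot e(t)\|>0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
We have $s/2\le\tau\le3s/2$ and $\lambda\ge1/(2\tau)$.

(a) Whenever $\xi/2\le\|e_1\|\le\xi$, equations~\eqref{eq:dyn} and~\eqref{eq:dyn2} yield
\[
\tau\,\ddt\|e_1\|\ge\frac{\beta_1\xi}{4}-\frac{c_1}{c_2}\Big(\frac{3s}2\Big)^{\delta_1}\big(1+\alpha(\xi^2)\big).
\]
Choose $t_\xi$ so that the right-hand side is positive for $t\ge t_\xi$.

(b) Let $\xi$ be so small that the first $r-1$ iterates of $\gamma$ map $[0,\xi]$ into $[0,\frac12]$. On $[0,t_\xi]$ take the constant function $y=\xi/\vp_1(t_\xi)$. Since $\vp_1$ increases, $0<e_1\le\xi$ there, and $e_{k+1}=\gamma(e_k)$. So~\eqref{eq:law} defines a bounded $u$ on $[0,t_\xi]$. Set $d=-u$ on this interval and $d=0$ afterwards.

(c) Otherwise $\dot e=o(s^{\beta_1-1})$. Since $\|e\|<1/\vp_1\to0$, integration from $t$ to $T$ gives $e=o(s^{\beta_1})$, that is, $e_1\to0$.
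\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:upper}]
Existence on $[-\sigma,T)$ and~\eqref{eq:obj-a} follow from Lemma~\ref{Lem:exist}. In particular, $e(t)\to0$. For $1\le k<r$, Lemma~\ref{Lem:apriori} and~\eqref{eq:dyn2} give $\vp_k\|e^{(k)}\|\le C\tau^{-\eta_k}$, which is~\eqref{eq:rate}. By~\eqref{eq:exp},
\[
(\beta_k-\eta_k)-(\beta_{k+1}-\eta_{k+1})=1-\delta_k+(\kappa-1)g_k=\eta_k+(\kappa-2)g_k\ge1.
\]
If $\beta_r\ge\eta_r$, then $\beta_k-\eta_k\ge r-k$, and~\eqref{eq:obj-c} follows. Moreover, $\|h_r\|/\vp_r\le C\tau^{\beta_r-\eta_r}$ is bounded, so Lemma~\ref{Lem:exist} yields~\eqref{eq:obj-b}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:lower}]
We proceed in five steps.

\smallskip\noindent\textit{Step one.} We examine the clock. Since $\delta_1>0$, all $g_k$ are positive. As $\kappa>2$,
\[
1\le\eta_k<\eta_{k+1}-g_k<\nu_k<\eta_{k+1},
\]
and hence $1<\nu_1<\dots<\nu_{r-1}$. Differentiating~\eqref{eq:clock} gives
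\[
-\dot\tau=1+\ve_0\sum_{j=1}^{r-1}\Big(\nu_js^{\nu_j-1}\sin(s^{1-\nu_j})-(\nu_j-1)\cos(s^{1-\nu_j})\Big).
\]
So $|\dot\tau+1|\le\ve$, and $\tau$ is an analytic $\ve$-accurate clock. As $t\to T$ we have $\tau/s\to1$ and
\begin{equation}\label{eq:Lambda}
\Lambda:=s\lambda=1-\ve_0\sum_{j=1}^{r-1}(\nu_j-1)\cos(s^{1-\nu_j})+o(1).
\end{equation}

\smallskip\noindent\textit{Step two.} We rescale the closed loop. Fix a solution as in i) and set
\[
Y_0:=e_1,\qquad Y_k:=s^{g_k}\gamma_k\quad(1\le k<r),
\]
\[
V_k:=s^{\eta_k}\dot e_k,\qquad H_k:=s^{\eta_k}h_k,\qquad W_k:=s^{\eta_k}\vp_ke^{(k)}\quad(1\le k\le r).
\]
By Lemma~\ref{Lem:apriori}, $Y_k$ and $V_k$ are bounded for $k<r$. Define $B(Y):=A\|Y\|^{\kappa-3}YY^\top$ and $B(0):=0$. This map is continuous. We claim that
\begin{align}
V_k&=W_k+H_k\quad(1\le k\le r),&H_1&=\beta_1\Lambda Y_0,\label{eq:res1}\\
W_k&=-\tfrac{c_k}{c_{k+1}}Y_k+o(1),&H_{k+1}&=B(Y_k)V_k+o(1)\quad(1\le k<r).\label{eq:res2}
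\end{align}
The first three relations follow from~\eqref{eq:dyn},~\eqref{eq:dyn2} and $g_k>0$. For the last one, write
\[
H_{k+1}=s^{(\kappa-1)g_k}\gamma'(e_k)V_k+O(s^{\eta_{k+1}-1-g_k}),
\]
where the remainder tends to zero. Let $\alpha_k:=\alpha(\|e_k\|^2)=O(s^{-g_k})$. We have
\[
\big|\|e_k\|^2-\|e_k\|^{\kappa-1}\big|\le C(1-\|e_k\|^2)\le C\alpha_k^{2-\kappa}.
\]
So~\eqref{eq:jac} gives
\[
\big\|s^{(\kappa-1)g_k}\gamma'(e_k)-B(Y_k)\big\|\le Cs^{(\kappa-1)g_k}\alpha_k=O(s^{(\kappa-2)g_k})=o(1),
\]
which proves the claim. Lemma~\ref{Lem:apriori} also gives
\begin{equation}\label{eq:slow}
\|\dot Y_0\|\le Cs^{-1},\qquad\|\dot Y_j\|\le Cs^{g_j-\eta_{j+1}}=Cs^{g_j/2-\nu_j}\quad(1\le j<r).
\end{equation}

\smallskip\noindent\textit{Step three.} We set up an induction. For $1\le k<r$ consider the statement
\begin{itemize}[leftmargin=3.2em]
\item[$(P_k)$] There is a sequence $t_n\to T$ such that $Y_j(t_n)\to\bar Y_j$ for $j=0,\ldots,k$, and $\langle\bar Y_{j-1},\bar Y_j\rangle\ne0$ for $j=1,\ldots,k$.
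\end{itemize}
By Lemma~\ref{Lem:stay}(c), $W_1$ does not tend to zero. As $W_1$ is continuous, this proves i) for $k=1$. By~\eqref{eq:res2}, $Y_1\to\bar Y_1\ne0$ along some sequence. Along it $\|\gamma_1\|\to\infty$, so $e_1\to\bar Y_1/\|\bar Y_1\|$. Thus $(P_1)$ holds.

\smallskip\noindent\textit{Step four.} We assume $(P_k)$ and show that $W_{k+1}$ does not tend to zero. Let $s_n:=T-t_n$ and $J_n:=[t_n,t_n+s_n^{\nu_k}]$. We parametrize $J_n$ by $t=t_n+\vartheta s_n^{\nu_k}$, $\vartheta\in[0,1]$. On $J_n$ we have $s/s_n\to1$ uniformly. By~\eqref{eq:slow} and $1<\nu_j\le\nu_k$, also $Y_j\to\bar Y_j$ uniformly on $J_n$ for $0\le j\le k$. Applying~\eqref{eq:res1} and~\eqref{eq:res2} successively, we find constant vectors $v,\tilde v$ such that
\begin{equation}\label{eq:affine}
H_{k+1}=\Lambda v+\tilde v+o(1)\ \text{ uniformly on }J_n,\qquad v=\beta_1B(\bar Y_k)\cdots B(\bar Y_1)\bar Y_0 .
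\end{equation}
By $(P_k)$, the vector $v$ is a nonzero multiple of $\bar Y_k$.

The derivative of the phase $s^{1-\nu_j}$ with respect to $\vartheta$ is monotone in $\vartheta$ and equals
\[
(\nu_j-1)\,s_n^{\nu_k-\nu_j}(1+o(1)).
\]
It tends to $0$ for $j<k$, to $\nu_k-1$ for $j=k$, and to $\infty$ for $j>k$. In the last case, integration by parts shows that the integral of $\cos(s^{1-\nu_j})$ over any $\vartheta$-interval tends to zero. Pass to a subsequence along which all $s_n^{1-\nu_j}$ converge modulo $2\pi$. By~\eqref{eq:Lambda} there are constants $\Lambda_0,\vartheta_0$ such that, for every interval $I\subseteq[0,1]$,
\[
\int_I\Lambda\,\mathrm d\vartheta\to\int_I\bar\Lambda\,\mathrm d\vartheta,\qquad
\bar\Lambda(\vartheta):=\Lambda_0-\ve_0(\nu_k-1)\cos\big((\nu_k-1)\vartheta+\vartheta_0\big).
\]
The function $\bar\Lambda$ is not constant. We may therefore fix $I$ with
\[
L:=\int_I\big(\bar\Lambda\|v\|^2+\langle v,\tilde v\rangle\big)\,\mathrm d\vartheta\ne0.
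\]
On the other hand, $\|e_{k+1}\|<1$. Integrating $s^{\eta_{k+1}}\dot e_{k+1}$ by parts, we get
\[
\Big\|\int_IV_{k+1}\,\mathrm d\vartheta\Big\|\le2s_n^{\eta_{k+1}-\nu_k}=2s_n^{g_k/2}\to0 .
\]
This uses no bound on $\dot e_{k+1}$ and is valid also for $k+1=r$. From~\eqref{eq:res1} and~\eqref{eq:affine} we conclude that $\int_I\langle v,W_{k+1}\rangle\,\mathrm d\vartheta\to-L$. Hence, for large $n$,
\begin{equation}\label{eq:big}
|\langle v,W_{k+1}\rangle|\ge|L|/2\quad\text{on a subset of $J_n$ of positive measure.}
\end{equation}

\smallskip\noindent\textit{Step five.} We conclude. Inequality~\eqref{eq:big} proves i) for the index $k+1$. If $k+1<r$, pick $t_n'$ in the set from~\eqref{eq:big}. Then $Y_j(t_n')\to\bar Y_j$ for $j\le k$, and $Y_{k+1}(t_n')\to\bar Y_{k+1}$ along a subsequence. By~\eqref{eq:res2} we have $\langle v,\bar Y_{k+1}\rangle\ne0$, so $(P_{k+1})$ holds. This proves i) for all $k$.

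If $\beta_r<\eta_r$, then i) with $k=r$ shows that $e^{(r)}$, and hence $y^{(r)}$, is not essentially bounded. By Lemma~\ref{Lem:stay}(a) and (b), the chain~\eqref{eq:chain} has a solution to which i) applies. Its input $u=y^{(r)}-d$ is unbounded.
\end{proof}

For a general gain, Lemma~\ref{Lem:apriori} is not available. We therefore construct the clock along with the solution, and we read off each time scale from the current state.

\begin{proof}[Proof of Theorem~\ref{Thm:gains}]
Here $m=1$, the function $\gamma$ is increasing, and~\eqref{eq:steep} implies
\begin{equation}\label{eq:steep2}
\gamma'(w)/|\gamma(w)|^{\kappa-1}\to\infty\qquad\text{as }|w|\to1 .
\end{equation}
We proceed in four steps.

\smallskip\noindent\textit{Step one.} We reduce the task to producing one large input value. Start with the exact clock and the solution on $[0,t_\xi]$ from Lemma~\ref{Lem:stay}(b). Under any $\ve$-accurate continuation of the clock, the solution can be continued up to $T$ by Lemma~\ref{Lem:exist}. After $t_\xi$, every such continuation satisfies $e_1\ge\xi$ and $u=e^{(r)}$.

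Suppose that clock and solution have been constructed on $[0,t']$, where $t'\ge t_\xi$ and $\tau(t')=T-t'$. Let $K>0$. We will extend both to an interval $[0,t'']$, keeping $|\dot\tau+1|\le\ve$, so that
\[
\tfrac12(t'+T)<t''<T,\qquad\tau(t'')=T-t'',\qquad|e^{(r)}|\ge K\ \text{on a subset of $(t',t'')$ of positive measure.}
\]
Repeating this with $K=1,2,\ldots$ proves the theorem.

First continue with the exact clock up to $T$. By Lemma~\ref{Lem:stay}(c) there are $t_n\to T$ such that $s_n\vp(t_n)|\dot e(t_n)|$ is bounded away from zero, where $s_n:=T-t_n$. All asymptotic notation below refers to $n\to\infty$.

A \emph{sequence of detours} assigns to each large $n$ a new continuation of clock and solution from $t_n$ to a time $t^*\ge t_n$. We require that $t^*-t_n=o(s_n)$ and that the clock is piecewise linear on $[t_n,t^*]$ with slopes $-1$ and $-1-\ve$. Along the detours $\tau=(1+o(1))s_n$. After a detour, the slope $-1+\ve$ restores $\tau=T-t$ within a time of at most $t^*-t_n$. So for large $n$ a detour is part of an $\ve$-accurate clock. It suffices to find detours on which $|e^{(r)}|\ge K$ on a set of positive measure.

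For $1\le k<r$ consider the statement
\begin{itemize}[leftmargin=3.2em]
\item[$(Q_k)$] There are $c_*>0$ and a sequence of detours with $X_j:=\vp(t^*)|e^{(j)}(t^*)|\ge c_*s_n^{-\kappa^{j-1}}$ for $j=1,\ldots,k$.
\end{itemize}
The statement $(Q_1)$ holds with $t^*=t_n$.

\smallskip\noindent\textit{Step two.} We assume $(Q_k)$ and define two branches. Set
\[
R_0:=1,\qquad R_j:=(X_1\cdots X_j)^{\kappa-1},\qquad\ell:=s_n/R_k,\qquad J:=[t^*,t^*+\ell].
\]
All $X_j$ tend to infinity. So $\ell=o(s_n)$, and $X_j\le R_j\le R_k$ for large $n$. Since $1+(\kappa-1)\sum_{j=1}^k\kappa^{j-1}=\kappa^k$, there is $c'>0$ with
\begin{equation}\label{eq:ell}
1/\ell\ge c'\,s_n^{-\kappa^k}.
\end{equation}
Continue the clock over $J$ with slope $-1-\ve$ (branch $+$) or with slope $-1$ (branch $-$), and continue the solution on each branch. Both branches are again detours, and $\vp/\vp(t^*)\to1$ uniformly on $J$. On each branch put $x_j:=\vp(t^*)e^{(j)}$, so that $\dot x_j=x_{j+1}$.

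Fix $M>0$. Suppose that, on one branch and on some $[t^*,t]\subseteq J$,
\begin{equation}\label{eq:tame}
|x_{k+1}|\le M/\ell\quad\text{almost everywhere.}
\end{equation}
Then we have, uniformly on $[t^*,t]$,
\begin{equation}\label{eq:frozen}
x_j=(1+o(1))\,x_j(t^*),\qquad j=0,\ldots,k.
\end{equation}
Indeed, $x_k$ changes by at most $M=o(X_k)$. By downward induction, $x_j$ with $j<k$ changes by at most $2\ell X_{j+1}\le2s_n$, whereas $|x_j(t^*)|\ge\xi$.

\smallskip\noindent\textit{Step three.} We show that, for all large $n$, the bound~\eqref{eq:tame} fails on $J$ for at least one branch. Suppose instead that it holds on $J$ for both branches along a subsequence. For any quantity $z$, let $[z]$ be its value on branch $+$ minus its value on branch $-$ at time $t^*+\ell$. Since $[\tau]=-\ve\ell$, the mean value theorem gives
\begin{equation}\label{eq:Delta}
\Delta:=\frac{[\vp]}{\vp(t^*)}=(1+o(1))\frac{\beta\ve\ell}{s_n}=(1+o(1))\frac{\beta\ve}{R_k}.
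\end{equation}
In particular, $\ell=o(\Delta)$. The branches agree at $t^*$, so integration of~\eqref{eq:tame} yields $|[x_j]|\le2M\ell^{k-j}$ for $0\le j\le k$. Together with~\eqref{eq:frozen}, this gives
\[
[\vp e^{(j)}]=(1+o(1))\,\Delta\,x_j(t^*)+O(\ell^{k-j}),\qquad0\le j\le k.
\]
The last term is $o(\Delta)$ for $j<k$, and it is $O(1)=O(\Delta R_k)$ for $j=k$. Therefore
\begin{equation}\label{eq:diff}
|[e_1]|\ge\tfrac12\xi\Delta,\qquad[\vp e^{(j)}]=O(\Delta R_j)\quad(1\le j\le k).
\end{equation}
For $1\le j\le k$ we have, on both branches,
\[
\gamma(e_j)=e_{j+1}-\vp e^{(j)}=-(1+o(1))\,x_j(t^*).
\]
By monotonicity, $|\gamma(w)|=(1+o(1))X_j$ for all $w$ between the two values of $e_j$. By~\eqref{eq:steep2} and the mean value theorem, there are numbers $\Omega_n\to\infty$ with
\[
|[\gamma(e_j)]|\ge\Omega_nX_j^{\kappa-1}|[e_j]|,\qquad1\le j\le k.
\]
Now $[e_{j+1}]=[\vp e^{(j)}]+[\gamma(e_j)]$. In view of~\eqref{eq:diff}, if $|[e_j]|/(\Delta R_{j-1})$ is bounded away from zero, then $|[e_{j+1}]|/(\Delta R_j)\to\infty$. The hypothesis holds for $j=1$, and hence the conclusion holds for all $j\le k$. By~\eqref{eq:Delta} we obtain $|[e_{k+1}]|\to\infty$. This is impossible, since $|e_{k+1}|<1$ on both branches.

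\smallskip\noindent\textit{Step four.} We conclude. If $k+1<r$, then $x_{k+1}$ is continuous. Take $M=1$, choose a branch on which~\eqref{eq:tame} fails, and stop at the first time in $J$ at which $|x_{k+1}|\ge1/\ell$. This time may be $t^*$ itself. Up to that time~\eqref{eq:frozen} holds. With~\eqref{eq:ell}, the stopped detours satisfy $(Q_{k+1})$. By induction, $(Q_{r-1})$ holds.

Now apply Steps two and three with $k=r-1$ and arbitrary $M$. For all large $n$ we have, on one branch and on a set of positive measure,
\[
|e^{(r)}|>\frac{M}{\ell\,\vp(t^*)}\ge\frac{c'M}{2c}\,s_n^{\beta-\kappa^{r-1}}\ge\frac{c'M}{2c}.
\]
The constant $c'$ does not depend on $M$. The choice $M=2cK/c'$ completes the construction required in Step one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:growth}]
A positive continuous function on $[0,T)$ that tends to infinity is bounded away from zero. Since $\ddt\vp^{-\theta}=-\theta\dot\vp/\vp^{1+\theta}$, it follows that $\vp\in\Phi_\theta$ if, and only if, $\tau=\vp^{-\theta}$ is a clock. Thus a gain admits $\theta$ exactly if the common weight $\tau^{-\beta}$, with $\beta=1/\theta$, succeeds for every clock. Assertion i) now follows from Theorems~\ref{Thm:upper} and~\ref{Thm:lower}.

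If $\theta<2^{1-r}$, then by i) a power gain with large $b$ admits $\theta$, and power gains are convex. Conversely, let $\alpha$ be a convex gain. For $x_0<x$ we have $\alpha'(x)\ge(\alpha(x)-\alpha(x_0))/(1-x_0)$. Hence $\liminf_{x\to1}\alpha'(x)/\alpha(x)\ge1/(1-x_0)$ for every $x_0<1$. So~\eqref{eq:steep} holds with $\kappa=2$, and Theorem~\ref{Thm:gains} excludes $\theta\ge2^{1-r}$. This proves ii).

The gain in iii) satisfies $\alpha'=\exp(\alpha-1)$, so~\eqref{eq:steep} holds for every $\kappa$. Choose $\kappa\ge2$ with $\kappa^{r-1}\ge1/\theta$ and apply Theorem~\ref{Thm:gains}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:exact}]
i) By Taylor's formula at $T$, the objective~\eqref{eq:obj} implies $e=O(s^r)$. The solution from Lemma~\ref{Lem:stay}(a) and (b) satisfies $|e|\ge\xi s^\beta/c$ near $T$. For $\beta<r$ these are incompatible.

ii) Necessity follows from i). Let $\beta\ge2$. By~\eqref{eq:rate} we have $\dot e=O(s^{\beta-1})$, so~\eqref{eq:obj-a} and~\eqref{eq:obj-c} hold. Lemma~\ref{Lem:apriori} and~\eqref{eq:jac} give
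\[
\|\gamma_1\|+\|\dot e_1\|\le C/s,\qquad\|\gamma'(e_1)\|\le C/s^2.
\]
By Lemma~\ref{Lem:exist} it suffices to prove $h_2=O(s^{-2})$, that is, $\gamma'(e_1)\dot e_1=O(s^{-2})$. This is clear if $e_1\to0$. Otherwise, by Lemma~\ref{Lem:stay}(a), there is $\xi>0$ with $\|e_1\|\ge\xi$ near $T$. We show that in this case $\dot e_1$ is bounded.

Put $\alpha_1:=\alpha(\|e_1\|^2)$, $D:=\alpha_1-\beta/s$ and $\zeta:=1-\|e_1\|^2=a/\alpha_1$. Then
\[
\dot e_1=-De_1+e_2,\qquad\dot\zeta=2D\|e_1\|^2-2\langle e_1,e_2\rangle,\qquad\dot D=-\frac{\alpha_1^2}{a}\dot\zeta-\frac\beta{s^2},
\]
so it is enough to bound $D$. Fix $M>\max\{2,4a/\beta\}/\xi^2$, and consider times so close to $T$ that $\|e_1\|\ge\xi$ and $s\le\beta/(4M)$. Whenever $|D|\ge M$ we have $\operatorname{sgn}(D)\dot\zeta\ge\xi^2|D|$. Thus $\dot D<0$ if $D\ge M$, and $D$ is bounded above. If $-2M\le D\le-M$, then $\alpha_1\ge\beta/(2s)$ and
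\[
\dot D\ge\frac{\beta^2\xi^2M}{4as^2}-\frac\beta{s^2}>0.
\]
So once $D\ge-M$, this remains true.

It remains to exclude that $D<-M$ on a whole interval $[t_1,T)$. There $\dot\zeta\le-\xi^2|D|$, so $D$ is integrable. Hence $\alpha_1=D+\beta/s$ is unbounded, and $\zeta$ decreases to zero. It follows that $\zeta\ge\xi^2Ms$ and $\alpha_1\le\beta/(4s)$. But then $|D|\ge3\beta/(4s)$, which is not integrable. This contradiction completes the proof.
\end{proof}

\begin{thebibliography}{11}

\bibitem{ACVC26}
O.~F. Abdel Aal, J.~Chen, J.~Viola, and Y.~Chen.
\newblock Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs.
\newblock arXiv:2610.17484, 2026.

\bibitem{ASHG23}
R.~Aldana-L\'opez, R.~Seeber, H.~Haimovich, and D.~G\'omez-Guti\'errez.
\newblock On inherent limitations in robustness and performance for a class of prescribed-time algorithms.
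\newblock {\em Automatica}, 158:111284, 2023.

\bibitem{BIR21}
T.~Berger, A.~Ilchmann, and E.~P. Ryan.
\newblock Funnel control of nonlinear systems.
\newblock {\em Mathematics of Control, Signals, and Systems}, 33(1):151--194, 2021.

\bibitem{Survey}
T.~Berger, A.~Ilchmann, and E.~P. Ryan.
\newblock Funnel control -- a survey.
\newblock arXiv:2310.03449, 2023.

\bibitem{CU19}
Y.~Chitour and R.~Ushirobira.
\newblock Stabilization for a perturbed chain of integrators in prescribed time.
\newblock arXiv:1908.06782, 2019.

\bibitem{IR09}
A.~Ilchmann and E.~P. Ryan.
\newblock Performance funnels and tracking control.
\newblock {\em International Journal of Control}, 82(10):1828--1840, 2009.

\bibitem{IRS02}
A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin.
\newblock Tracking with prescribed transient behaviour.
\newblock {\em ESAIM: Control, Optimisation and Calculus of Variations}, 7:471--493, 2002.

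\bibitem{Lan22}
L.~Lanza.
\newblock Exact output tracking in prescribed finite time via funnel control.
\newblock arXiv:2207.00988, 2022.

\bibitem{LT19}
J.~G. Lee and S.~Trenn.
\newblock Asymptotic tracking via funnel control.
\newblock In {\em Proc. 58th IEEE Conference on Decision and Control}, 2019.

\bibitem{SWHK17}
Y.~Song, Y.~Wang, J.~Holloway, and M.~Krstic.
\newblock Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time.
\newblock {\em Automatica}, 83:243--251, 2017.

\bibitem{Tre19}
S.~Trenn.
\newblock Asymptotic tracking with funnel control.
\newblock {\em PAMM}, 19(1), 2019.

\end{thebibliography}

\end{document}
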